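# When Does a Doubly Robust Estimator Exist? A Criterion for Complete Graphs with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators are known for the back-door, front-door and Napkin functionals. When none is known for an identified effect, it is usually unclear whether none exists or the right nuisance parameters have not been found. We decide this for hidden-variable graphs in which every two observed variables are adjacent, so that the observed law obeys no equality constraint. The target is the joint interventional law of the untreated variables at all treatment levels. The two nuisance parameters may be any smooth, locally variation independent functions of the observed law. A doubly robust estimator exists for all finite state spaces if and only if the graph satisfies a parity condition and avoids one five-vertex pattern. The same criterion decides whether the second-order remainder is bounded by a product of two nuisance errors. When it holds, we construct the estimator, however deeply the ratios in the identifying formula are nested. In particular, we obtain a doubly robust estimator for the Napkin graph with measured confounders. If the Napkin outcome is missing at random, then in the nonparametric model no such parameterization makes even one counterfactual mean the expectation of a doubly robust pseudo-outcome.

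## 1 Introduction

The do-calculus determines which causal effects are identified in a directed acyclic graph with hidden variables (Tian and Pearl, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2006). It does not determine how much must be modelled correctly to estimate them. A *doubly robust* estimator uses two working models and is consistent if either is right.

Such estimators are available under the back-door criterion and its longitudinal version (Robins et al., 1994; Bang and Robins, 2005), the front-door criterion (Fulcher et al., 2020), and primal fixability (Bhattacharya et al., 2022). Jung et al. (2021) treat general identifiable effects by combining doubly robust estimators of several adjustment functionals. This protects each component, but it does not divide the nuisances into two variation independent parts.

The Napkin graph, whose effect is a ratio of two g-formulas, lies outside the first three classes. Guo et al. (2025) constructed doubly robust estimators for it. Once measured confounders are added, as in their data analysis, their theorem requires one regression to converge faster than $n^{-1/2}$. Later work addresses efficiency under Verma constraints (Nabi et al., 2026) and the validity of the Napkin formula (Tikka, 2026). This leaves open whether the loss of double robustness is caused by the parameterization or by the functional.

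The general existence question goes back to Robins and Rotnitzky (2001), who studied it for a given pair of variation independent nuisances. Rotnitzky et al. (2021) characterize functionals with a prescribed form of product bias, and Chernozhukov et al. (2022) characterize when a given orthogonal moment is doubly robust. We know of no earlier graphical criterion that ranges over all parameterizations.

We give such a criterion for complete graphs, for the joint interventional law, and for estimators that must work on all finite state spaces (Theorem 3). *First,* when the criterion holds, we build a doubly robust estimator whose two nuisances solve separate moment equations. The construction models regressions of residuals, an idea borrowed from structural nested models (Robins, 1994). It combines two estimators by a product rule, in the spirit of the augmented primal estimator of Bhattacharya et al. (2022). *Second,* when the criterion fails, we exclude all smooth, locally variation independent parameterizations at once, using the second derivative of the functional.

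Section 2 defines the problem and states the criterion. Section 3 constructs the estimators, Section 4 gives the impossibility results, and Section 5 discusses scope. Proofs are in the Appendix.

## 2 Target parameter and identification

Let $\mathcal G$ be an acyclic directed mixed graph on the observed variables $V$. Each bidirected edge represents an unrestricted hidden common cause. We assume that $\mathcal G$ is *complete*: every two vertices are joined by at least one edge. A *district* of $R\subseteq V$ is a connected component of $R$ under bidirected edges. We write $Q[R]$ for the law of $R$ under intervention on $V\setminus R$.

Partition $V$ into *outcomes* $\mathbf Y$ and *treatments* $V\setminus\mathbf Y$, and assume that every vertex is an ancestor of an outcome. The target is the array
$$\Psi=Q[\mathbf Y],$$
indexed by the configurations $\xi$ of $V$. Any law $P(Y^x)$ is a margin of such an array: take $\mathbf Y$ to be the ancestors of $Y$ once $X$ is deleted. Thus confounders and mediators count as outcomes, while the collider $W$ of the Napkin graph counts as a treatment with no effect. A treatment is *active* if some outcome is its child.

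Call $R\subseteq V$ a *hedge* if it is connected by bidirected edges, contains a treatment, and each of its vertices has a directed path within $R$ to an outcome. In a complete graph, $\Psi$ is identified exactly when there is no hedge (Appendix S1). We assume this throughout. We also join every two outcomes by a directed edge, following a topological order. This changes neither the hedges nor $\Psi$.

Unless stated otherwise, state spaces are finite and nonempty, and $\mathcal P$ is the set of all positive laws of an observation $O$. A complete graph imposes no equality constraint, so $\Psi$ is a uniquely determined rational function on $\mathcal P$.

Fix a topological order. For an outcome $v$, let $W_v$ be the set of earlier treatments that are not parents of $v$. For $u\le v$ with $u\notin W_v$, put
$$H^v_u=V_{<u}\setminus\{w\in W_v: w\not\to u\}.$$

**Lemma 1.** *For $u\le v$ outside $W_v$, define $g^v_u$ recursively as the conditional law of $u$ given $H^v_u$ under the measure $p(V_{\le u})/\prod_{t<u,\,t\notin W_v}g^v_t$. Put $q_v=g_v^v$. Then $\Psi=\prod_{v\in\mathbf Y}q_v$, and*
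$$q_v=\sum_{W_v}\frac{p(V_{\le v})}{\prod_{u<v,\,u\notin W_v}g^v_u}.\tag{1}$$

The proof is in Appendix S1.

Let $T$ be the space of signed measures of total mass zero, which is the tangent space of $\mathcal P$. The von Mises remainder is
$$R_2(P',P)=\Psi(P')+d\Psi_{P'}(P-P')-\Psi(P).$$

**Definition 2.** A *nuisance pair* consists of smooth maps $h,g$ from $\mathcal P$ to Euclidean spaces such that
$$\ker dh_P+\ker dg_P=T\qquad\text{for every }P\in\mathcal P.\tag{2}$$
The functional $\Psi$ is *doubly robust* if there are a nuisance pair and a pseudo-outcome $\phi(o;\eta,\gamma)$, smooth in $(\eta,\gamma)$ near $h(\mathcal P)\times g(\mathcal P)$, such that
$$E_P\,\phi\{O;h(P'),g(P'')\}=\Psi(P)\quad\text{whenever } h(P')=h(P)\text{ or }g(P'')=g(P).$$
It is *rate doubly robust* if, for some nuisance pair and every $P$,
$$\|R_2(P',P)\|=O\big(\|h(P')-h(P)\|\,\|g(P')-g(P)\|\big)\quad\text{as }P'\to P.$$

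Condition (2) is local variation independence: to first order, either nuisance can be moved while the other is held fixed. Without it the question is empty, since one could take $h(P)=g(P)=P$ and $\phi=\Psi(P')+\int_0^1d\Psi_{P'+s(P''-P')}(\delta_o-P')\,ds$.

The criterion has two parts.

**(C1) Parity.** If $u,u'$ are two active treatments and $v,v'$ are two outcomes that descend from both, then the number of directed edges from $\{u,u'\}$ to $\{v,v'\}$ is even.

**(C2) No return.** There are no treatments $w,x,r$, outcome $y$ and vertex $z$ such that $w\to z\to x\to r$ and $w\to r$, the vertices $z,x,r$ are parents of $y$, and $w$ is a parent of neither $x$ nor $y$.

In the pattern excluded by (C2), $w$ enters the propensity score of $z$, is averaged out of that of $x$, and returns in that of $r$.

**Theorem 3.** *Let $\mathcal G$ be complete and $\Psi=Q[\mathbf Y]$ identified, with the conventions above. The following are equivalent.*

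*(a) $\Psi$ is doubly robust for every choice of finite state spaces.*

*(b) $\Psi$ is rate doubly robust for every choice of finite state spaces.*

*(c) Conditions (C1) and (C2) hold.*

*If (c) fails, then (a) and (b) fail when a certain four or five variables are binary and the others are constant.*

Sufficiency is proved in Appendix S3 and necessity in Appendix S7. Both conditions can be checked in polynomial time. In the following examples, $R$ is a response indicator, regarded as a treatment whose parents are all earlier variables and whose children are all later ones.

| Graph | Criterion |
|---|---|
| Complete DAG (back-door, longitudinal g-formula) | holds |
| Front-door graph | holds |
| Front-door graph, $R$ between mediator and outcome | holds |
| Front-door graph, $R$ between treatment and mediator | (C1) fails |
| Napkin graph completed by $Z\to Y$, with or without confounders | holds |
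| Completed Napkin graph, $R$ between $X$ and $Y$ | (C2) fails |

The completed Napkin graph gives the Napkin functional at each fixed trapdoor value, in the nonparametric model.

The criterion also holds for a chain of $k$ Napkins on $W_1,X_0,W_2,X_1,\dots,W_k,X_{k-1},X_k,Y$. Here each $X_i$ points to all later vertices, while $W_j$ points to $X_{j-1}$ and has a bidirected edge to every other later vertex. Each propensity score in (1) is then computed from a law reweighted by all the previous ones.

## 3 Estimation and inference

Assume (C1) and (C2). Let $y$ be the last outcome and $\mathbf W=W_y$. Let $B$ be the set of outcomes $v$ having an active ancestor that is a parent of exactly one of $v$ and $y$. Put
$$A=\mathbf Y\setminus B,\qquad S=V\setminus(\mathbf W\cup A).$$
Then $\Psi=Q_AQ_B$, where $Q_A=\prod_{v\in A}q_v$ and $Q_B=\prod_{v\in B}q_v$.

**Lemma 4.** *There is a topological order with the following properties, where $V_1$ is the initial segment ending at the last vertex of $B$, and is empty if $B$ is.*

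*(i) $Q_A=\sum_{\mathbf W}p/\prod_{u\in S}g^y_u$.*

*(ii) $H^y_u=V_{<u}$ for $u\in S\cap V_1$, and $Q_B=\sum_{(S\cap V_1)\setminus B}\ \prod_{u\in S\cap V_1}p(u\mid V_{<u})$.*

*(iii) If $w\in\mathbf W$, $u,u'\in S$, $w<u<u'$ and $w\notin H^y_u$, then $w\notin H^y_{u'}$.*

The proof is in Appendix S2.

### 3.1 Nuisance parameters

Write $S=\{u_1<\dots<u_k\}$ and $g_t=g^y_{u_t}$. Let $L_0,\dots,L_k$ be the blocks of vertices before, between and after the $u_t$. Set $J_0=\varnothing$ and $J_t=H^y_{u_t}\cup\{u_t\}$. By Lemma 4(iii),
$$J_{t-1}\cup L_{t-1}\cup\{u_t\}=J_t\sqcup\Delta_t,$$
where $\Delta_t\subseteq\mathbf W$ consists of the variables dropped at stage $t$.

Let $p_t=p/(g_1\cdots g_t)$. Write $\nu_t$ for its margin on $J_t$, $E_t$ for conditional expectation under it, and $\lambda_t$ for its conditional law of $L_t$ given $J_t$.

We define residual arrays $e_t$ backwards, starting from $e_k=\{\mathbb I(L_k=\ell)-\lambda_k(\ell\mid J_k)\}_\ell$:
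$$\begin{aligned}
r_t&=\{\mathbb I(L_{t-1}=\ell,\,u_t=a)\,e_t\}_{\ell,a},\qquad m_t=E_{t-1}(r_t\mid J_{t-1}),\\
e_{t-1}&=\Big(\{\mathbb I(L_{t-1}=\ell)-\lambda_{t-1}(\ell\mid J_{t-1})\}_\ell,\ \ r_t-m_t\Big).
\end{aligned}$$
We regard $m_t$ as a vector-valued function of $(J_{t-1},L_{t-1},u_t)$. The two nuisances are
$$g=(g_1,\dots,g_k),\qquad h=(\lambda_0,\dots,\lambda_k,m_1,\dots,m_k).$$

The nuisance $g$ is obtained by successive weighted regressions that do not involve $h$. The nuisance $h$ solves equations that do not involve $g$:
$$E_P\,e_0=0,\qquad \sum_{\Delta_t}\nu_{t-1}m_t=0\quad(1\le t\le k),\tag{3}$$
where $\nu_0=1$ and $\nu_t=\sum_{\Delta_t}\nu_{t-1}\lambda_{t-1}$.

### 3.2 A doubly robust pseudo-outcome

Take any working values with $g_t>0$ and $\lambda_t>0$. For a function $f$ of $V\setminus\mathbf W$, put $c_k=\sum_{L_k}\lambda_kf$ and $\beta_k=\{f\}_\ell$. For $t=k,\dots,1$, put
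$$c_{t-1}=\sum_{L_{t-1},u_t}\Big\{\lambda_{t-1}c_t+\frac{\langle\beta_t,m_t\rangle}{g_t}\Big\},\qquad
\beta_{t-1}=\Big(\Big\{\sum_{u_t}c_t\Big\}_\ell,\ \{\beta_t/g_t\}_{\ell,a}\Big).\tag{4}$$
Both $c_t$ and $\beta_t$ are functions of $J_t$. Let $\phi_A$ be the array of values $c_0+\langle\beta_0,e_0\rangle$ as $f$ ranges over indicators of configurations.

Define $\phi_B$ by the same recursion on $V_1$, with the roles of the blocks $L_t$ and the vertices $u_t$ exchanged. There $(S\cap V_1)\setminus B$ takes the role of $\mathbf W$, nothing is dropped, and every $m_t$ is set to zero. This is the usual longitudinal augmented inverse probability weighted pseudo-outcome. If $B$ is empty, $\phi_B=Q_B=1$.

We have $Q_A=\sum_{\mathbf W}\prod_t\lambda_t$, a function of $h$. By Lemma 4(ii), $Q_B$ is a function of $g$. Define, entry by entry,
$$\phi=\phi_A\,Q_B(g)+Q_A(h)\,\phi_B-Q_A(h)\,Q_B(g).\tag{5}$$

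**Theorem 5.** *In the setting of Theorem 3, assume (C1) and (C2), and let $P\in\mathcal P$.*

*(i) $E_P\phi=\Psi(P)$ if the working value of either $h$ or $g$ is correct.*

*(ii) $h(P)$ is the unique solution of (3).*

*(iii) For all probability kernels $\gamma$ near $g(P)$ there is a law $P_\gamma$, smooth in $\gamma$, with $h(P_\gamma)=h(P)$, $g(P_\gamma)=\gamma$ and $P_{g(P)}=P$. In particular, (2) holds.*

The proof is in Appendix S3.

### 3.3 Asymptotic linearity

Double robustness matters most in the presence of baseline covariates $C$, which may now have any state space. Let $P_C$ be the law of $O$ given $C$. Below, the data are i.i.d., norms are in $L^2(P)$, and cross-fitting uses a fixed number of equal folds.

**Corollary 6.** *Under the conditions of Theorem 5, suppose the cells of $P_C$ are bounded away from zero. Suppose also that the estimates $\hat h(C),\hat g(C)$ lie in a fixed compact set of working values. The cross-fitted mean of (5) is consistent for $E\Psi(P_C)$ if $\|\hat h-h\|$ or $\|\hat g-g\|$ is $o_P(1)$. If both are, and their product is $o_P(n^{-1/2})$, it is asymptotically linear with influence function $\phi-E\Psi(P_C)$.*

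For the Napkin mean, the same idea gives a short formula that also allows continuous $W$, $Z$ and $Y$. Fix a known density $\tilde p$ supported where $f_Z(\cdot\mid W,C)>0$. Put $I=\mathbb I(X=x_0)$, $\pi=E(I\mid Z,W,C)$, and
$$a=\frac{\tilde p(Z)}{f_Z(Z\mid W,C)},\qquad \kappa=E(aI\mid C),\qquad \theta=\frac{E(aIY\mid C)}{\kappa},\qquad m=E\{I(Y-\theta)\mid Z,W,C\}.$$
The counterfactual mean is $\psi=E\theta(C)$ (Guo et al., 2025). Take $h=(\theta,m)$, $g=(a,\kappa)$ and
$$\phi=\theta+\frac1\kappa\Big[a\{I(Y-\theta)-m\}+\int m(z,W,C)\,\tilde p(z)\,dz\Big].$$

**Corollary 7.** *Suppose that $Y$, $a$ and $1/\kappa$ are bounded, and that $\hat\theta,\hat m,\hat a,1/\hat\kappa$ are uniformly bounded. For fixed working values,*
$$E\hat\phi-\psi=E\frac{(\hat\kappa-\kappa)(\hat\theta-\theta)-(\hat a-a)\{\hat m-m+\pi(\hat\theta-\theta)\}}{\hat\kappa}.\tag{6}$$
*Hence the two conclusions of Corollary 6 hold for $\psi$.*

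Both proofs are in Appendix S4.

At the truth, $\phi-\psi$ is the influence function of Guo et al. (2025), and the first product in (6) appears in their remainder. What changes is the grouping of the nuisances. No nuisance needs a parametric rate, and $(\theta,m)$ can be fitted without $(a,\kappa)$, from
$$E\{I(Y-\theta)-m\mid Z,W,C\}=0,\qquad E\Big\{\int m\,\tilde p\,dz\ \Big|\ C\Big\}=0.$$

## 4 Limits of double robustness

### 4.1 A condition that does not depend on the parameterization

Fix a nuisance pair and a law. Call a quadratic form on $T$ *admissible* if it vanishes on both $K_1=\ker dh$ and $K_2=\ker dg$. Admissible forms constitute a vector space. The *signature* of a form is its number of positive eigenvalues minus its number of negative ones.

For a scalar $\psi$ we also consider a weaker notion. A smooth $U(o;\psi,\eta,\gamma)$ is a *doubly robust estimating function* if $E_P\partial_\psi U\ne0$ at the true values, and $E_PU\{O;\psi(P),h(P'),g(P'')\}=0$ whenever either nuisance is correct.

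**Lemma 8.** *If $\Psi$ is doubly robust or rate doubly robust, then $d^2\psi$ is admissible at every law, for every linear combination $\psi$ of its entries. Every admissible form has signature zero. If a scalar $\psi$ has a doubly robust estimating function, then the signature of $d^2\psi$ is at most $2$ in absolute value.*

The proof is in Appendix S5.

### 4.2 The Napkin functional with missing outcomes

Suppose the Napkin outcome is missing at random given $(W,Z,X)$, with response indicator $R$. The counterfactual mean becomes
$$\psi=\frac{\sum_wp(w)\pi_w\mu_w}{\sum_wp(w)\pi_w},\qquad \pi_w=p(x_0\mid w,z^*),\quad \mu_w=E(Y\mid w,z^*,x_0,R=1).\tag{7}$$

**Theorem 9.** *In the nonparametric model, let $W,Z,X,R,Y$ have any finite state spaces with at least two values each. Then (7) is neither doubly robust nor rate doubly robust. If $W$ is binary, this failure occurs on every neighborhood of every law with $\pi_0\neq\pi_1$ and $\mu_0\ne\mu_1$. If (7) is computed within levels of a finite covariate with at least three levels and then averaged, it has no doubly robust estimating function either.*

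The proof is in Appendix S6.

The last statement needs covariates. Without them, the ratio of two augmented inverse probability weighted estimators solves a doubly robust estimating equation.

### 4.3 Failure of parity

Every violation of (C1) contains one of four small configurations.

**Lemma 10.** *If (C1) fails, then $\mathcal G$ has an induced subgraph of one of the following types. The vertices $t,m,y$ are outcomes and the others are treatments. They are listed in a topological order of the subgraph, except that $z,w$ may come in either order in P1.*

| Type | Vertices | Directed edges present | Directed edges absent |
|---|---|---|---|
| P1 | $z,w,m,y$ | $z\to m,\ w\to m,\ z\to y$ | $w\to y$ |
| P2 | $w,z,m,y$ | $w\to z,\ z\to m,\ w\to y,\ z\to y$ | $w\to m$ |
| P3 | $w,t,z,m,y$ | $w\to t,\ z\to m,\ w\to y,\ z\to y$ | $w\to z,\ w\to m$ |
| P4 | $w,t,u,m,y$ | $w\to t,\ u\to m$ | $w\to m,\ w\to y,\ u\to y$ |

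*In each type, with binary variables and at the uniform law, no nuisance pair makes all second derivatives of $\Psi$ admissible.*

The proof is in Appendix S7.

**Remark 11.** Equality constraints allow artificial parameterizations, which is why we pose the question for complete graphs. The functional $\|p_O\|^2$ is strictly convex, so by Lemma 8 it is not doubly robust. Now add an irrelevant variable $N$ on the same state space, known to be independent of $O$. The pair $h=p_O$, $g=p_O+p_N$ is locally variation independent in this model. The pseudo-outcome
$$\gamma(O)-\mathbb I(O=N)+\eta(O)+\eta(N)-\langle\eta,\gamma\rangle$$
has bias $-\langle\eta-h,\gamma-g\rangle$, and so is doubly robust.

## 5 Discussion

For joint interventional laws in complete graphs, the graph decides whether double robustness is available on all finite state spaces, and its exact and rate versions coincide. Nested ratios do not by themselves prevent it. It fails through a parity conflict, or through a variable that is averaged out and later needed again.

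The construction applies to any sparser graph that has a completion satisfying the criterion, since Theorem 5(i) holds at every positive law. Variation independence is then understood in the nonparametric model.

The converse has three limits. It concerns complete graphs, and Remark 11 suggests that an extension should restrict the permitted parameterizations. It concerns the whole array $\Psi$, so a single margin or contrast might be doubly robust when $\Psi$ is not, although Theorem 9 excludes this for (7). Finally, it exhibits particular state spaces and laws at which robustness fails, and does not classify each state space separately.

# Appendix: Proofs

## S1 Lemma 1: Identification

We use three known facts.

1. If no vertex of $R\setminus R'$ has a child in $R'\subseteq R$, then $Q[R']=\sum_{R\setminus R'}Q[R]$. If $D$ is a union of districts of $R$, then $Q[D]=\prod_{u\in D}Q[R_{\le u}]/Q[R_{<u}]$ (Tian and Pearl, 2002; Huang and Valtorta, 2006).
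2. $Q[\mathbf Y]$ is unidentified exactly when some district $D$ of $\mathbf Y$ lies in a strictly larger bidirected-connected set whose vertices are all ancestors of $D$ within that set (Huang and Valtorta, 2006; Shpitser and Pearl, 2006).
3. The nested Markov model of a complete graph is saturated (Bhattacharya et al., 2022), and the hidden-variable model has the same dimension (Evans, 2018). It therefore contains an open subset of $\mathcal P$.

A set as in Fact 2 is a hedge. Conversely, let $R$ be a hedge with last outcome $v$, and let $D$ be the district of $v$ in $\mathbf Y$. By completeness, every outcome in $R\setminus D$ is a parent of $v$. Hence $R\cup D$ is a set as in Fact 2.

By Fact 3, any two rational identifying formulas agree on $\mathcal P$. So $\Psi$ depends neither on the order nor on the edges added between outcomes.

*Proof of Lemma 1.* Start from $V_{\le v}$. Alternately remove the vertices that are not ancestors of $v$ in the current set, and those outside the district of $v$. Since there is no hedge, the final set contains no treatment. It is thus the district $D$ of $v$ in $\mathbf Y_{\le v}$.

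Every vertex of $W_v$ has a bidirected edge to $v$, so it is removed by a step of the first kind. Every other earlier vertex is a parent of $v$, so it can be removed only by a step of the second kind. For $u\notin W_v$, let $R(u)$ be the current set just before $u$ is removed, with $R(u)=D$ for $u\in D$.

For $w\in W_v$ with $w<u$, we have $w\in R(u)$ exactly when $w\to u$. Indeed, if $w\in R(u)$, then $w$ and $u$ lie in different districts, so the edge between them is directed. If $w\to u$, then $w$ remains an ancestor of $v$ while $u$ is present.

Hence $\bar g_u=Q[R(u)_{\le u}]/Q[R(u)_{<u}]$ is a function of $u$ and $H^v_u$. Apply Fact 1 to the successive sets, intersected with $V_{\le u}$. No divisor involves a variable that was summed out before it, so
$$Q[R(u)_{\le u}]=\sum_{V_{<u}\setminus H_u^v}\ p(V_{\le u})\Big/\prod_{t<u,\ t\notin W_v\cup R(u)}\bar g_t .$$
The omitted factors $\bar g_t$, with $t<u$ and $t\in R(u)\setminus W_v$, are functions of $H^v_u$. Dividing by them does not change the conditional law of $u$. By induction, $\bar g_u=g_u^v$.

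Taking $u=v$ and using $Q[D]=\prod_{u\in D}g_u^v$ gives (1). Finally, $q_v=Q[\mathbf Y_{\le v}]/Q[\mathbf Y_{<v}]$, and the product telescopes. ∎

We will also need the following observation.

**(G)** *If a directed path starts at $w\in W_v$ and its first vertex outside $W_v$ is $t\le v$, then $w\to t\to v$.*

The predecessor of $t$ lies in $W_v$, so $t\ne v$, and hence $t\to v$. Suppose $w_1\to w_2\to t$ with $w_1,w_2\in W_v$. If $w_1\leftrightarrow t$, then $\{w_1,w_2,t,v\}$ is a hedge, so $w_1\to t$. Induction backwards along the path proves (G).

## S2 Lemma 4: Structure of the functional

List the vertices outside $\mathbf W$ compatibly with ancestry: first the ancestors of the first outcome, then the remaining ancestors of the second, and so on. Insert each $w\in\mathbf W$ just before its first descendant outside $\mathbf W$, sorting ties topologically.

The resulting order is topological, and a treatment that precedes an outcome is its ancestor. By (G), the first descendant of $w$ outside $\mathbf W$ is a child of $w$. That child lies in $S$, because an outcome with a parent in $\mathbf W$ belongs to $B$.

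(i) For $v\in A$, an earlier treatment is a parent of $v$ exactly when it is a parent of $y$. Thus $W_v=\mathbf W\cap V_{<v}$. So $q_v=g^y_v$, and this kernel does not involve $\mathbf W$. Now use (1) for $y$.

(ii) Suppose $B$ is nonempty, with last vertex $m$. By (C1), *every* active ancestor of $v\in B$ is a parent of exactly one of $v$ and $y$.

All treatments in $V_1$ are active. Otherwise, for an inactive $w$, (G) gives $w\to t\to m$ with $t$ a treatment. Then $t\leftrightarrow y\leftrightarrow w\leftrightarrow m$, and $\{w,t,m,y\}$ is a hedge.

Next let $w\in\mathbf W$ and $u\notin\mathbf W$ be treatments in $V_1$. Then $w\to m$, $w\leftrightarrow y$, $u\to y$ and $u\leftrightarrow m$. An edge $w\leftrightarrow u$ would create a hedge, so the earlier of $w,u$ is a parent of the later.

It follows that each $u\in S\cap V_1$ has all earlier vertices of $\mathbf W$ as parents, so $H^y_u=V_{<u}$. It also follows that $W_m=(S\cap V_1)\setminus B$, and that $H^m_u=V_{<u}$ for $u\in V_1\setminus S$. For $v\in B$ we have $W_v=W_m\cap V_{<v}$, so $g^m_v=q_v$, which does not involve $W_m$. Now use (1) for $m$.

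(iii) Suppose $w<x<r$ with $w\in\mathbf W$, $x,r\in S$, $w\not\to x$ and $w\to r$. By (ii), $x\notin V_1$, so $x$ and $r$ are treatments. The first descendant $z$ of $w$ outside $\mathbf W$ satisfies $w\to z$ and $z<x$.

Since $x\leftrightarrow w\leftrightarrow y$, an edge $z\leftrightarrow x$ or $x\leftrightarrow r$ would create a hedge. Hence $z\to x\to r$, contradicting (C2). ∎

## S3 Theorem 5 and sufficiency in Theorem 3

The kernels $q_v$ with $v\in A$ and $v<u_t$ are functions of $H^y_{u_t}$. Hence $g_t$ is the conditional law of $u_t$ given $H^y_{u_t}$ under $p_{t-1}$. Consequently
$$\nu_t=p_{t-1}(H^y_{u_t})=\sum_{\Delta_t}\nu_{t-1}\lambda_{t-1}.\tag{S1}$$
Together with Lemma 4(i), this gives $Q_A=\sum_{\mathbf W}\prod_t\lambda_t$.

The array $e_t$ depends only on $J_t$ and the vertices after $u_t$. At the truth, $E_t(e_t\mid J_t)=0$, so
$$\sum_{\Delta_t}\nu_{t-1}m_t=g_t\nu_tE_t(e_t\mid J_t)=0.$$
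Thus $h(P)$ solves (3).

**(i)** Put $\Phi_{t+1}=c_t+\langle\beta_t,e_t\rangle$. For any working values, (4) gives
$$\Phi_{k+1}=f,\qquad \Phi_t=\frac{\Phi_{t+1}-c_t}{g_t}+\sum_{u_t}c_t.$$

Suppose $g$ is correct. By (S1), the two terms containing $c_t$ have the same $p_{t-1}$-integral, namely $\sum\nu_tc_t$. Hence $\sum p_{t-1}\Phi_t=\sum p_t\Phi_{t+1}$, and
$$E_P\Phi_1=\sum p_kf=\sum Q_Af.$$

Suppose instead that $h$ is correct. Then $E_P\Phi_1=c_0$. Since $\beta_t/g_t$ does not involve $\Delta_t$, equations (3) and (4) give $\sum\nu_{t-1}c_{t-1}=\sum\nu_tc_t$. Hence
$$c_0=\sum\nu_k\lambda_kf=\sum Q_Af.$$

So $E_P\phi_A=Q_A$ in both cases. Within $V_1$ nothing is dropped, and the $\lambda_t$ and $g_t$ are the observed conditional laws given the whole past. The same argument with roles exchanged gives $E_P\phi_B=Q_B$ in both cases. Here the true $m_t$ vanish by (3), because every $\Delta_t$ is empty. Therefore, in both cases,
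$$E_P\phi-\Psi=-\{Q_A(h)-Q_A\}\{Q_B(g)-Q_B\}=0.$$

**(ii)** Take any solution of (3), and compute the $e_t$ and $r_t$ from it. Suppose its $\nu_{t-1}$ is correct and $E_{t-1}(e_{t-1}\mid J_{t-1})=0$, as holds for $t=1$.

Then its $\lambda_{t-1}$ and $\nu_t$ are correct, and $m_t=E_{t-1}(r_t\mid J_{t-1})$. The second equation in (3) gives $E_t(e_t\mid J_t)=0$. By induction, all $\lambda_t$ are correct. Then so are $e_k,m_k,e_{k-1},\dots,m_1$, in that order.

**(iii)** Let $F_t$ be the conditional law, under $p_t$, of all vertices after $u_t$ given $J_t$. Thus $F_0=p$ and $F_k=\lambda_k$. Let $\pi_t$ be the conditional law of $u_t$ given $(J_{t-1},L_{t-1})$ under $p_{t-1}$, and put
$$D_t=F_{t-1}-\lambda_{t-1}\pi_tF_t.$$
This array sums to zero over the vertices after $u_t$. Moreover,
$$\sum_{\Delta_t}\nu_{t-1}\lambda_{t-1}\pi_t=\nu_tg_t,\qquad \sum_{\Delta_t}\nu_{t-1}D_t=0,\qquad m_t=\sum_{V_{>u_t}}D_te_t.\tag{S2}$$

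Define $F_k^\gamma=\lambda_k$ and
$$F^\gamma_{t-1}=\lambda_{t-1}(\pi_t+\gamma_t-g_t)F^\gamma_t+D_t,\qquad P_\gamma=F_0^\gamma .$$
These are positive probability kernels when $\gamma$ is near $g$. By (S1) and (S2),
$$\sum_{\Delta_t}\nu_{t-1}F^\gamma_{t-1}=\nu_t\gamma_tF_t^\gamma.$$

Forward induction now shows that $P_\gamma$ has propensity scores $\gamma_t$, weighted margins $\nu_t$, and weighted conditional laws $F_t^\gamma$. So it has the same $\lambda_t$ and $D_t$ as $P$. By the last identity in (S2) and backward induction, it has the same $m_t$.

Given $s\in T$, let $s_1$ be the derivative of $P_\gamma$ in the direction $dg(s)$. Then $s_1\in\ker dh$ and $s-s_1\in\ker dg$, which is (2). ∎

*Sufficiency in Theorem 3.* Parts (i) and (iii) give (a). The bias $b(\eta,\gamma)=E_P\phi-\Psi(P)$ is smooth on an open convex set of working values, and it vanishes when $\eta=h(P)$ or $\gamma=g(P)$. Integrating its mixed second derivative gives
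$$\|b(\eta,\gamma)\|\le K\,\|\eta-h(P)\|\,\|\gamma-g(P)\|,\tag{S3}$$
with $K$ uniform on compact sets.

In particular, the affine map $P\mapsto E_P\phi\{O;h(P'),g(P')\}$ is tangent to $\Psi$ at $P'$. Its bias is therefore $R_2(P',P)$, and (b) follows. ∎

## S4 Corollaries 6 and 7: Asymptotic linearity

Condition on a training sample. By (S3), applied given $C$, and the Cauchy–Schwarz inequality, the bias is $O(\|\hat h-h\|\,\|\hat g-g\|)$. Since $\phi$ is bounded, consistency follows.

The function $\phi$ is also Lipschitz in the working values. When both estimates are consistent, Chebyshev's inequality gives $(P_n-P)(\hat\phi-\phi)=o_P(n^{-1/2})$ on each fold. This proves Corollary 6.

For Corollary 7, we have $E\{I(Y-\hat\theta)\mid Z,W,C\}=m-\pi(\hat\theta-\theta)$ and $\int\hat m\,\tilde p\,dz=E(a\hat m\mid W,C)$. Hence
$$E\hat\phi-\psi=E\Big[\hat\theta-\theta+\frac{a\{m-\pi(\hat\theta-\theta)\}-(\hat a-a)\{\hat m-m+\pi(\hat\theta-\theta)\}}{\hat\kappa}\Big].$$
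Now $E(am\mid C)=0$ and $E(a\pi\mid C)=\kappa$, which gives (6). The rest of the argument is unchanged, since $m\mapsto E(am\mid W,C)$ is bounded on $L^2(P)$. ∎

## S5 Lemma 8: Admissible second derivatives

We have $R_2(P+\tau s,P)=-\tfrac12\tau^2d^2\Psi(s,s)+O(\tau^3)$. If $s$ lies in $K_1$ or $K_2$, the product of nuisance errors is $O(\tau^3)$. So rate double robustness implies admissibility.

Now let $U$ be a doubly robust estimating function, and put
$$b(P,P',P'')=E_PU\{O;\psi(P),h(P'),g(P'')\}.$$
This vanishes when $P'=P$ or $P''=P$. By the chain rule, its leading term in $(P'-P,P''-P)$ is a bilinear form $M\{dh(P'-P),dg(P''-P)\}$.

Take $P'=P''=P_0$ and $P=P_0+\tau s$. Comparing coefficients of $\tau^2$ gives
$$M\{dh(s),dg(s)\}=\tfrac12E(\partial_\psi U)\,d^2\psi(s,s)+d\psi(s)\Big\{\tfrac12E(\partial^2_\psi U)\,d\psi(s)+\sum_os(o)\,\partial_\psi U(o)\Big\}.$$
The left side is admissible. For $U=\phi-\psi$ the expression in braces vanishes, so $d^2\psi$ is admissible. In general, $d^2\psi$ differs from an admissible form by a product of two linear forms. Such a product is a difference of two squares, so it changes the signature by at most $2$.

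Finally, by (2), the subspace $K_1\cap K_2$ lies in the radical of any admissible form. The quotient of $T$ by this subspace is the direct sum of the images of $K_1$ and $K_2$. Changing sign on one summand changes the sign of the form, so its signature is zero. ∎

## S6 Theorem 9: Missing outcomes

Put $f_w=p(z^*\mid w)$, $\rho_w=p(R=1\mid w,z^*,x_0)$, $\kappa=\sum_wp(w)\pi_w$ and $m_w=\pi_w(\mu_w-\psi)$. Define
$$\Phi=\frac1\kappa\left[\frac{\mathbb I(Z=z^*)}{f_W}\Big\{\mathbb I(X=x_0)\Big(\frac{\mathbb I(R=1)}{\rho_W}(Y-\mu_W)+\mu_W-\psi\Big)-m_W\Big\}+m_W\right].$$
With primes denoting values at $P'$, direct calculation gives
$$\begin{aligned}
\kappa'(\psi'+E_P\Phi'-\psi)={}&(\kappa'-\kappa)(\psi'-\psi)+\sum_wp(w)\,\frac{f_w}{f'_w}\,\pi_w\Big(\frac{\rho_w}{\rho'_w}-1\Big)(\mu_w-\mu_w')\\
&+\sum_wp(w)\Big(\frac{f_w}{f'_w}-1\Big)\{\pi_w(\mu_w-\psi')-\pi'_w(\mu'_w-\psi')\}.
\end{aligned}$$
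The right side is of second order, so the left side is $\kappa'R_2(P',P)$. Writing $\ell_w=(\mu_w-\psi)\,d\pi_w+\pi_w\,d\mu_w$, we obtain
$$-\tfrac\kappa2\,d^2\psi=d\kappa\,d\psi+\sum_wp(w)\{\pi_w\,d\log\rho_w\,d\mu_w+d\log f_w\,\ell_w\}.\tag{S4}$$

Choose a law at which $(\pi_w,\mu_w)$ takes exactly two values, indexed by $0$ and $1$, that differ in both coordinates. Let $\alpha$ be the probability of the second group of states. Then $m_0$ and $m_1$ are nonzero with opposite signs. Hence the forms $\ell_w,d\mu_w$ span the same space as $d\pi_w,d\mu_w$. Modulo this space,
$$d\kappa\equiv(\pi_1-\pi_0)\,d\alpha,\qquad \kappa\,d\psi\equiv(m_1-m_0)\,d\alpha.$$

Thus (S4) equals
$$c\,(d\alpha)^2+\sum_w(A_w\,d\mu_w+B_w\,\ell_w),\qquad c\neq0.$$
Here $A_w$ and $B_w$ are nonzero multiples of $d\rho_w$ and $df_w$, plus combinations of $d\alpha$, $d\pi$ and $d\mu$. All the linear forms in the last display are linearly independent, so the signature is $\pm1$. Lemma 8, whose proof is local, gives the first two claims. The argument never uses $Y$ when $R\ne1$.

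With a covariate, $p(c)\psi(P_c)$ is a homogeneous function of degree one of the cells in stratum $c$. The second derivative of the average is therefore the direct sum of the forms $p(c)\,d^2\psi(P_c)$ and a zero form. With the same law in each of at least three strata, the signature has absolute value at least $3$. Lemma 8 gives the last claim. ∎

## S7 Lemma 10 and necessity in Theorem 3

### Reduction to four types

Call a quadruple as in (C1) a *rectangle*, and denote its outcomes by $m<y$.

*Suppose some rectangle has three edges.* Let $z$ be the treatment with two edges and $w$ the other. If $w\to m$, we have P1. Otherwise $w\to y$, and (G) gives $w\to t\to m$.

- If $t$ is a treatment and $t\to y$, then $(w,t,m,y)$ is P2.
- If $t$ is a treatment and $t\not\to y$, then $(z,t,m,y)$ is P1.
- If $t$ is an outcome and $z\to t$, then $(z,w,t,m)$ is P1.
- If $t$ is an outcome and $z\not\to t$, there are three cases. When $w\to z$, $(w,z,m,y)$ is P2. When $z\to w$, $(z,w,t,y)$ is P2. Otherwise $(w,t,z,m,y)$ is P3.

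*Suppose no rectangle has three edges, but some rectangle has one.* Let $u$ be the treatment with the edge and $w$ the other. Since $w$ is active, it has an outcome child $t\notin\{m,y\}$.

An edge $u\leftrightarrow t$ would make $\{w,u,t,m,y\}$ a hedge. An edge $u\to t$ would give a three-edge rectangle, on $t$ and the child of $u$ in $\{m,y\}$. Hence $t\to u$.

If $u\to m$, we have P4. Otherwise $u\to y$, and (G) gives $u\to s\to m$.

- If $s$ is an outcome, then $w\not\to s$, since $(w,u;s,y)$ cannot have three edges. So $(w,t,u,s,m)$ is P4.
- If $s$ is a treatment, then $s\not\to y$, since $(u,s;m,y)$ cannot have three edges. So $(w,t,s,m,y)$ is P4.

### Colors

Say that a linear form on $T$ has *color* $i$ if it vanishes on $K_i$. By (2), only the zero form has both colors. This has three consequences.

**(K1)** If a product of two nonzero linear forms is admissible, they have opposite colors. Indeed, one factor must vanish on each $K_i$.

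**(K2)** If colored forms are minimally linearly dependent, they all have the same color. Indeed, split the relation by color. Each part then has both colors, and so is zero.

**(K3)** Linearly independent forms of color 1 remain independent on $K_2$, and likewise with the colors exchanged.

In particular, (K2) applies to the four forms $a\pm b\pm c$ when $a,b,c$ are independent. Also, an identity $\ell_1\ell_2+\ell_3\ell_4=0$ is impossible when $\ell_1,\ell_2,\ell_3$ are independent.

### Second derivatives at the uniform law

Code the variables as $\pm1$. For nonempty $D\subseteq V$, let $\varepsilon_D$ be the differential of $E\prod_{u\in D}O_u$. These forms are linearly independent.

At the uniform law,
$$d\log g^v_u(o)=\sum_{D\subseteq H^v_u}o^{D\cup u}\,\varepsilon_{D\cup u},\qquad o^D=\prod_{j\in D}o_j.$$
This holds because $g_u^v$ is a mixture of the laws $p(u\mid V_{<u})$. These laws all coincide at the uniform law, so the change in the mixing weights contributes nothing.

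For an outcome $v$, the quantity $\sum_{\xi_v}\xi_v\,Q[\mathbf Y_{\le v}](\xi)$ is linear in $\Psi$. By (1), it equals
$$\sum_o\omega_v(\xi,o)\,E\{O_v\,\mathbb I(O_{<v}=o)\},\qquad \omega_v(\xi,o)=\frac{\prod_{t\in\mathbf Y_{<v}}q_t(\xi)}{\prod_{u<v,\,u\notin W_v}g_u^v(o)},$$
where $o$ ranges over the configurations of $V_{<v}$ that agree with $\xi$ outside $W_v$.

The expectation is linear in $P$ and vanishes at the uniform law. So if all second derivatives of $\Psi$ are admissible, then so is
$$\sum_od\log\omega_v(\xi,o)\;b_v(o),\qquad b_v(o)=\sum_{D\subseteq V_{<v}}o^D\varepsilon_{D\cup v}.\tag{S5}$$
Let $\bar b_v$ be the average of $b_v$ over $o$. When $W_v=\{w\}$, write $b_v=\bar b_v+o_w\tilde b_v$. We derive a contradiction in each type.

**Type P1.** For $v=m$, (S5) is $-d\log p(\xi_z,\xi_w)\,b_m(\xi)$. The four forms $d\log p(\xi_z,\xi_w)$ are minimally dependent. By (K1) and (K2), we may suppose that $\varepsilon_z,\varepsilon_w,\varepsilon_{zw}$ have color 1 and all $b_m(\xi)$ have color 2. Then $\delta=\varepsilon_{wm}+\varepsilon_{zwm}$ has color 2.

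For $v=y$ and $\xi_z=\xi_m=1$,
$$d\log\omega_y=(\xi_w-o_w)\delta-\varepsilon_z-\chi\,o_w\varepsilon_{zw},\qquad\chi=\mathbb I(w\to z).$$
Varying $\xi_w$ shows that $\delta\bar b_y$ and $\varepsilon_z\bar b_y+(\delta+\chi\varepsilon_{zw})\tilde b_y$ are admissible.

Hence $\bar b_y$ has color 1, and $\varepsilon_z\bar b_y+\chi\varepsilon_{zw}\tilde b_y=0$ on $K_2$. But $\varepsilon_z,\bar b_y,\varepsilon_{zw}$ are independent on $K_2$ by (K3), a contradiction.

**Type P2.** Here $W_y$ is empty, so by (K1) each form
$$-d\log\omega_y=\xi_z\varepsilon_z+\xi_w(\varepsilon_w+\xi_z\varepsilon_{wz})+\xi_w\xi_m(\varepsilon_{wm}+\xi_z\varepsilon_{wzm})$$
has a color. For fixed $\xi_z$, (K2) shows that these forms span a space of one color. Both spaces contain $\varepsilon_z$, so all five $\varepsilon$'s in the display have the same color.

For $v=m$ and $\xi_z=1$, (S5) shows that
$$\varepsilon_{wz}(\varepsilon_{wm}+\varepsilon_{wzm})+\varepsilon_z\bar b_m$$
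is admissible. Its first three factors are independent and have one color, contradicting (K3).

**Type P3.** For $v=t$, (S5) lets us suppose that $\varepsilon_w$ has color 1 and $\varepsilon_{wt}$ has color 2. Fix $\xi_t=1$, and put $\zeta=\varepsilon_z+\varepsilon_{tz}$ and $\zeta'=\varepsilon_{wz}+\varepsilon_{wtz}$.

For $v=m$ and $\xi_z=1$, we have $d\log\omega_m=(\xi_w-o_w)\varepsilon_{wt}-\zeta$. Hence $\varepsilon_{wt}\bar b_m$ and $\zeta\bar b_m+\varepsilon_{wt}\tilde b_m$ are admissible. The first gives $\bar b_m$ color 1. The second, restricted to $K_2$, then gives $\zeta$ color 2.

Since $W_y$ is empty, each form
$$-d\log\omega_y=\xi_z\zeta+\xi_w(\varepsilon_w+\xi_z\zeta')+\xi_w\xi_m\tilde b_m$$
has a color. By (K2), both $\varepsilon_w+\zeta'$ and $\varepsilon_w-\zeta'$ have the color of $\zeta$. So $\varepsilon_w$ has color 2, a contradiction.

**Type P4.** The value $\xi_w$ enters $\omega_m$ and $\omega_y$ only through $q_t$. Varying it shows that $\varepsilon_{wt}\bar b_m$ and $\varepsilon_{wt}\bar b_y$ are admissible for every $\xi$. Hence all the forms $\bar b_m(\xi_t,\xi_u)$ and $\bar b_y$ have one color.

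The value $\xi_u$ enters $\omega_y$ only through $q_m$, and $d\log q_m=\xi_m\bar b_m$. Varying it shows that
$$\{\bar b_m(1,1)-\bar b_m(1,-1)\}\,\bar b_y$$
is admissible. Both factors are nonzero and have the same color, contradicting (K1). This proves Lemma 10. ∎

### Necessity in Theorem 3

Making variables constant reduces $\Psi$ to the functional of the induced subgraph on the remaining variables. That subgraph is complete and has no hedge. If (C1) fails, Lemmas 8 and 10 therefore rule out (a) and (b).

If (C2) fails, keep its five vertices and make them binary. By (1), the mean $\psi$ of $q_y$ at fixed values of $(z,x,r)$ is the functional (7). If $z$ is a treatment, then $\Psi=q_y$, and Theorem 9 applies.

If $z$ is an outcome, then $\Psi=p(z\mid w)\,q_y$. Put $a_i=p(z^*\mid w=i)$ for $i=0,1$, so that $a_i$ and $a_i\psi$ are linear in $\Psi$. Suppose their second derivatives are admissible.

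Since $d^2a_i=-2\,da_i\,d\log p(w=i)$, (K1) shows that $da_0$ and $da_1$ have the same color. Moreover, the forms
$$\frac{d^2(a_i\psi)-\psi\,d^2a_i}{a_i}=d^2\psi+2\,d\log a_i\,d\psi,\qquad i=0,1,$$
are admissible. Their difference shows that $d\psi$ has the color opposite to that of the $da_i$. Then $d\log a_i\,d\psi$ is admissible, and hence so is $d^2\psi$. At the law chosen in Appendix S6 this form has signature $\pm1$, contradicting Lemma 8. ∎
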